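# Dual Decomposition with the Strength of the Linear Ordering Relaxation

Claude

*Autonomous unpublished manuscript*

We study lower bounds for minimizing total weighted completion time on one machine under precedence constraints. The Lagrangian dual in completion times can be solved quickly, but it may reach only about half the value of Potts' linear ordering relaxation, which has quadratically many variables. For every fixed $\varepsilon>0$ and every precedence graph, we compute in almost linear time a number that is never below the first bound and that, with high probability, lies between $1/(1+\varepsilon)$ times the second bound and the optimum. If the graph is given transitively closed, the same is achieved deterministically. The dependence on $1/\varepsilon$ is exponential. We also obtain randomized almost linear time algorithms with ratio $1+\varepsilon$ for interval orders and ratio $2-2/d+\varepsilon$ for orders given as the intersection of $d\ge2$ linear orders.

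*Mathematics Subject Classification:* 90B35.

*Keywords & Phrases:* single-machine scheduling, Lagrangian dual, dual decomposition, linear ordering relaxation, sampling, minimum cuts.

## 1. Introduction

Minimum cuts and minimum cost flows can now be computed in almost linear time (Chen et al. 2022, Van den Brand et al. 2023). For a scheduling relaxation that reduces to network flows, the running time is therefore decided by the size of the network. For $1|prec|\sum w_jC_j$, the bounds obtained in this way are of two kinds, one cheap and one strong.

The first kind uses completion times as variables. Van de Velde (1990, 1995) attaches a multiplier to each arc of the precedence graph. He shows that the Lagrangian dual is solvable in polynomial time, and he derives from the multipliers a decomposition of the jobs into blocks. Margot, Queyranne and Wang (2003) treat the equivalent linear program by network flows and connect it with the decomposition of Sidney (1975). With current flow algorithms, its value $z_D$ is available in almost linear time. It is at least half the optimum $z^*$ (Hall et al. 1997), but asymptotically no more than that, even when the graph is a star.

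The second kind has a variable for each pair of jobs. The linear ordering relaxation of Potts (1980, 1985) has a value $z_{LO}\ge z_D$ and is exact for two-dimensional orders (Correa and Schulz 2005, Ambühl and Mastrolilli 2009). It also underlies the ratios below two of Ambühl et al. (2011). Chudak and Hochbaum (1999) drop some of its constraints and solve the remainder by a minimum cut. For $n$ jobs and $|A|$ arcs, however, such a network can have on the order of $n^2$ nodes and $n|A|$ arcs. Li (2023) obtains a $(2+\varepsilon)$-approximation in nearly linear time, but from an interval-indexed relaxation. We know of no earlier subquadratic method that guarantees the strength of $z_{LO}$ on sparse graphs.

This paper obtains the strength of the second kind at essentially the cost of the first. For an arbitrary precedence graph we compute a number $LB\ge z_D$ that with high probability satisfies
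$$z_{LO}/(1+\varepsilon)\le LB\le z^*.$$
The running time is almost linear, multiplied by $(1/\varepsilon)^{O(1/\varepsilon)}$. We do not compute $z_{LO}$ itself. Within each block of the dual decomposition, we guess the approximate positions of a few random jobs and solve a second Lagrangian dual with only $O(1/\varepsilon)$ multipliers.

Guessing on a random sample goes back to Arora, Karger and Karpinski (1999) and Goldreich, Goldwasser and Ron (1998). Dualizing machine capacity over time is due to Fisher (1976), and Möhring et al. (2003) solve such subproblems by minimum cuts. Our contribution is a penalty term that costs an optimal schedule almost nothing, yet pays for converting a mixture of subproblem solutions into a feasible point of Potts' relaxation.

Section 2 proves the main result, Proposition 5. Section 3 derives the approximation algorithms. Section 4 removes the randomness from the bound for transitively closed graphs, and Section 5 lists open questions.

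## 2. Single-machine scheduling

There are $n$ jobs, named $1,\dots,n$. Job $j$ has an integral processing time $p_j\ge1$ and an integral weight $w_j\ge0$, both at most $U$. The precedence graph is acyclic and has arc set $A$, and we put $N=n+|A|$. We write $j\prec k$ if a directed path leads from $j$ to another job $k$, and $j\preceq k$ if $j\prec k$ or $j=k$. The jobs are numbered so that $j\prec k$ implies $j<k$. A set is *initial* if it contains all predecessors of its members.

A sequence is processed from time zero without idle time, which determines the completion times $C_j$. The optimum $z^*$ is the least value of $\sum w_jC_j$ over the sequences that respect $\prec$.

Throughout, $0<\varepsilon,\delta\le\frac12$, where $\delta$ is a failure probability. *Almost linear* means $N^{1+o(1)}$ times a polynomial in $\log(U/\delta)$. Drawing a uniform random number counts as one step.

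We use the following result of Van den Brand et al. (2023). In a network with $m$ arcs, integral demands and capacities bounded by $U'$, and integral costs bounded by $C'$, a minimum cost flow can be found deterministically in $m^{1+o(1)}\log U'\log C'$ time. This also covers finding an initial set of maximum weight, for weights of either sign, since that is a minimum cut problem (Picard 1976).

Van de Velde's dual problem is
$$z_D=\max_{\lambda\ge0}L(\lambda),\qquad L(\lambda)=\min\Big\{\sum_jw_jC_j+\sum_{(j,k)\in A}\lambda_{jk}(C_j+p_k-C_k)\Big\},\tag{D}$$
where the minimum is over all $n!$ sequences. The coefficient of $C_j$, divided by $p_j$, is the *relative weight* $\gamma_j$. The minimizing sequences are those in non-increasing order of $\gamma_j$ (Smith 1956).

With the convention $x_{kk}=1$, Potts' relaxation is
$$z_{LO}=\min\sum_{j,k}p_jw_kx_{jk}\tag{LO}$$
subject to
$$x_{jk}\ge0,\qquad x_{jk}+x_{kj}=1,\qquad x_{ij}+x_{jk}+x_{ki}\le2\qquad\text{for distinct indices},\tag{1}$$
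$$x_{jk}=1\qquad\text{for }j\prec k.\tag{2}$$

We begin with what is known about (D). The structure below is in substance that of Van de Velde and of Margot, Queyranne and Wang. We include a proof to obtain the running time.

**Proposition 1.** *In almost linear time we can deterministically compute $z_D$ and a partition of the jobs into blocks $\mathcal B_1,\dots,\mathcal B_B$ such that some optimal sequence processes the blocks in this order. With $P_b=p(\mathcal B_b)$ and $W_b=w(\mathcal B_b)$, we have*
$$\sum_bP_bW_b\le2z_D.\tag{3}$$

**Proof.** Among the optimal multipliers, choose $\lambda$ with the least sum. If $\gamma_j<\gamma_k$ for an arc $(j,k)$, every minimizing sequence has $C_j+p_k-C_k>0$, so a small increase of $\lambda_{jk}$ raises $L$. If $\gamma_j>\gamma_k$ and $\lambda_{jk}>0$, a small decrease does not lower $L$. Hence $\gamma_j\ge\gamma_k$ on every arc, with equality when $\lambda_{jk}>0$.

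Let the blocks be the level sets of $\gamma$, with values $c_1>\dots>c_B$. No positive multiplier joins two blocks, so $c_b=W_b/P_b$. Every initial set $I$ satisfies $w(I)\le\sum_{j\in I}\gamma_jp_j$, with equality for the sets $\{j:\gamma_j\ge c\}$. Thus $\{j:\gamma_j\ge c\}$ is the largest initial set maximizing $w(I)-cp(I)$. The same holds within any union of consecutive blocks.

In particular, $\mathcal B_b$ is an initial set of maximum ratio $w/p$ once the earlier blocks are removed. By Sidney's theorem, such a set is a prefix of some optimal sequence. This proves the claim about the order. Moreover,
$$z_D\ge\sum_bc_b\sum_{j\in\mathcal B_b}p_jC_j\ge\sum_bc_bP_b^2/2,$$
which is (3).

We find the blocks by bisection on $c\in[0,U+1)$, splitting each current part with one minimum cut. Distinct values $c_b$ differ by at least $(nU)^{-2}$. Hence $O(\log nU)$ rounds suffice, and each round works on disjoint subgraphs.

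Finally, consider the multipliers supported within blocks for which $\gamma_j=c_b$ on $\mathcal B_b$. For these, $L(\lambda)$ is a constant plus $\sum\lambda_{jk}p_k$. Maximizing it is one minimum cost flow problem per block, with integral data after scaling by $P_b$. □

We use flows because the ascent procedure of the 1990 report need not terminate. On a chain of three unit jobs with weights $1,2,3$, it averages neighbouring relative weights forever.

As an example, take $n$ unit jobs, an arc $(j,n)$ for every $j<n$, weight $w_n=1$, and all other weights zero. There is one block, all multipliers equal $1/n$, and $z_D=(n+3)/2-1/n$. In contrast, $z_{LO}=z^*=n$.

We now work inside one block $\mathcal B$ of positive weight, scaled so that $p(\mathcal B)=w(\mathcal B)=1$. Its optimum in these units is $z^*(\mathcal B)$. A directed path between two jobs of $\mathcal B$ stays in $\mathcal B$. Fix integers $K\ge2$ and $\Lambda\ge1$. The main result needs only $\Lambda=1$.

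**Definition.** A *layout* $T$ assigns to each job a period $T_j\in\{1,\dots,K\}$, with $T_j\le T_k$ whenever $j\prec k$. Its *loads* are $\rho_t(T)=p(\{j:T_j\le t\})$. A *mixture* $\alpha$ is a probability distribution on layouts. For independent draws $T,T'$ from $\alpha$, let
$$F(\alpha)=\sum_{j,k}p_jw_k\Pr[T_j\le T'_k],\qquad V(\alpha)=\sum_{j\preceq k}p_jw_k\Pr[T_j>T'_k].$$

Any function $\sum_jf_j(T_j)$ can be minimized over layouts, with or without upper bounds on the $T_j$, by one minimum cut in a network of size $O(NK)$. Indeed, it is affine in the indicators of the statements $T_j\le t$. The constraints are implications between these statements or fix some of them.

**Proposition 2.** *Every mixture $\alpha$ determines a feasible solution $x$ of* (LO) *on $\mathcal B$ with value at most $F(\alpha)+V(\alpha)$.*

**Proof.** Draw periods $S_j$ independently, with $S_j$ distributed as $T_j$, and order the jobs lexicographically by $(S_j,j)$. For $j\ne k$, job $j$ comes before job $k$ with probability
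$$x^0_{jk}=\Pr[(T_j,j)<(T'_k,k)].$$
As an average of linear orders, $x^0$ satisfies (1). Since $i\prec j$ implies $(T_i,i)<(T_j,j)$, we also have
$$x^0_{ik}\ge x^0_{jk}\qquad\text{for }i\prec j,\ k\ne i,j.\tag{4}$$

Obtain $x$ from $x^0$ by setting $x_{jk}=1$ and $x_{kj}=0$ whenever $j\prec k$. We must check that $x_{ij}+x_{jk}+x_{ki}\le2$. This is clear if the three jobs are pairwise incomparable or if one term is zero. Otherwise, after a rotation of the indices, $i\prec j$, and we need $x_{jk}\le x_{ik}$. This is immediate if $i\prec k$ or $k\prec j$. If neither holds, transitivity shows that $k$ is incomparable with both $i$ and $j$, and (4) applies.

For $j\preceq k$ we have $x_{jk}=\Pr[T_j\le T'_k]+\Pr[T_j>T'_k]$. For all other pairs, $x_{jk}\le\Pr[T_j\le T'_k]$. Summation gives the bound. □

Our aim is therefore to find a mixture $\alpha$ and a number $\ell$ with
$$\ell\le z^*(\mathcal B)\qquad\text{and}\qquad F(\alpha)+\Lambda V(\alpha)\le\ell+5/K.\tag{5}$$

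**Corollary 1.** *Suppose that $(\alpha_b,\ell_b)$ satisfies* (5) *for each block of positive weight, and put $\ell_b=0$ for a block of weight zero. Let*
$$LB=\max\Big\{z_D,\ \sum_bP_bW_b\ell_b+\sum_{a<b}P_aW_b\Big\}.$$
*Then $LB\le z^*$. The solutions of Proposition 2, placed in block order, form a solution of* (LO) *with value at most $(1+10/K)LB$.*

**Proof.** By Proposition 1, $z^*$ is the sum of the unscaled block optima and $\sum_{a<b}P_aW_b$. Together with $z_D\le z^*$, this gives $LB\le z^*$.

Use any feasible sequence in a block of weight zero, and set $x_{jk}=1$ when $j$ lies in an earlier block than $k$. This preserves (1) and (2). The value is at most $LB+(5/K)\sum_bP_bW_b$, and (3) applies. □

The function $V$ is quadratic in $\alpha$, so we replace it by a linear upper bound. Draw $s=2\Lambda K$ *pivots* $v_1,\dots,v_s$ independently from the distribution $w$. For a *guess* $g\in\{1,\dots,K\}^s$ of their periods, define
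$$b_j=\min\big(\{K\}\cup\{g_i:j\preceq v_i\}\big),\qquad \pi_k(t)=p(\{j:j\preceq k,\ b_j>t\}).$$
Thus $b_j$ is the deadline that the guess imposes on job $j$. The *penalty* $\pi_k(t)$ is the work required for job $k$ that these deadlines do not force into the first $t$ periods.

We estimate the penalties by sampling, in the spirit of Cohen (1997). Draw $r$ *probes* independently from the distribution $p$. Let $\hat\pi_k(t)$ be the fraction of probes $u$ with $u\preceq k$ and $b_u>t$. The probes are *accurate* if $|\hat\pi_k(t)-\pi_k(t)|\le1/(\Lambda K)$ for all $g$, $k$ and $t$.

We now dualize the capacity constraints $\rho_t(T)\le t/K$, using multipliers $y_t\ge0$ with $\sum_ty_t=1$. The Lagrangian problem is to find
$$L_g(y)=\min\{\Phi(T,y):T\text{ is a layout with }T_j\le b_j\text{ for all }j\},$$
where
$$\Phi(T,y)=\sum_kw_k\Big(\frac{T_k}K+\Lambda\hat\pi_k(T_k)\Big)+\sum_{t=1}^Ky_t\Big(\rho_t(T)-\frac tK\Big).$$
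It takes one minimum cut. Call $y$ a *grid vector* if its entries are multiples of $1/K$. There are fewer than $4^K$ grid vectors.

**Sampled Dual Algorithm**

*Step 0.* Draw the pivots and the probes.

*Step 1.* For every guess $g$ and every grid vector $y$, compute $L_g(y)$ and a minimizing layout.

*Step 2.* Put $\beta=\min_g\max_yL_g(y)$, with $y$ ranging over the grid vectors, and put $\ell=\beta-3/K$. Fix a guess that attains $\beta$.

*Step 3.* Among the mixtures of the layouts found for this guess, choose $\alpha$ to minimize $\max_y\mathbb E\,\Phi(T,y)$. This is a linear program with at most $4^K$ variables.

**Proposition 3.** *There is an event that depends only on the pivots and has probability greater than $1/2$, on which accurate probes imply $\ell\le z^*(\mathcal B)$.*

**Proof.** Fix an optimal sequence before the pivots are drawn, and put $T^*_j=\lceil KC_j\rceil$. This is a layout with
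$$\rho_t(T^*)\le t/K,\qquad\sum_kw_kT^*_k/K\le z^*(\mathcal B)+1/K.\tag{6}$$
For the guess $g_i=T^*_{v_i}$ we have $T^*_j\le b_j$ for all $j$. Let $X=\sum_kw_k\pi_k(T_k^*)$ for this guess. If $v_0$ is one more independent draw from $w$, then
$$\mathbb EX=\sum_jp_j\Pr[j\preceq v_0,\ b_j>T^*_{v_0}].$$

Fix $j$. Put $h(v)=T^*_v$ if $j\preceq v$, and $h(v)=\infty$ otherwise. The event in the sum implies that $h(v_0)$ is strictly smaller than each of $h(v_1),\dots,h(v_s)$. By symmetry, this has probability at most $1/(s+1)$.

Hence $\mathbb EX\le1/(s+1)$. By Markov's inequality, $\Lambda X\le1/K$ with probability greater than $1/2$. In that case, (6) and accuracy give $\Phi(T^*,y)\le z^*(\mathcal B)+3/K$ for every $y$. So $\beta\le z^*(\mathcal B)+3/K$. □

**Proposition 4.** *For the mixture of Step 3, let $\theta=\max_t(\mathbb E\rho_t(T)-t/K)$. Then $\theta\ge0$ and*
$$\sum_kw_k\,\mathbb E\Big[\frac{T_k}K+\Lambda\hat\pi_k(T_k)\Big]+\theta\le\ell+\frac4K.\tag{7}$$
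*If the probes are accurate, then $F(\alpha)+\Lambda V(\alpha)\le\ell+5/K$.*

**Proof.** The term $t=K$ shows that $\theta\ge0$.

Given any multiplier vector $y$, round its tail sums $M_t=y_t+\dots+y_K$ down to multiples $M'_t$ of $1/K$. These are the tail sums of a grid vector $y'$. With $\rho_0=0$, every layout satisfies
$$\Phi(T,y)-\Phi(T,y')=\sum_t(M_t-M'_t)\big(\rho_t(T)-\rho_{t-1}(T)-1/K\big)\le1/K.$$
The layout found for $y'$ therefore has $\Phi(T,y)\le\beta+1/K$. By the minimax theorem, the mixture of Step 3 satisfies $\max_y\mathbb E\,\Phi(T,y)\le\beta+1/K$. This is (7).

Conditioning on $T'_k$ gives $F(\alpha)\le\sum_kw_k\mathbb E[T_k/K]+\theta$. Since $T_j\le b_j$ in every layout of the mixture,
$$V(\alpha)\le\sum_{j\preceq k}p_jw_k\Pr[b_j>T'_k]=\sum_kw_k\,\mathbb E\,\pi_k(T_k).$$
Replacing $\hat\pi$ by $\pi$ in (7) adds at most $1/K$. □

We can now prove the main result.

**Proposition 5.** *For every instance of $1|prec|\sum w_jC_j$, a randomized algorithm computes a number $LB\ge z_D$ such that, with probability at least $1-\delta$,*
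$$z_{LO}/(1+\varepsilon)\le LB\le z^*.$$
*Its running time is $(1/\varepsilon)^{O(1/\varepsilon)}N^{1+o(1)}(\log(U/\delta))^{O(1)}$.*

**Proof.** On each block of positive weight, run the sampled dual algorithm $R=\lceil\log_2(2n/\delta)\rceil$ times independently, and keep the run with the least $\ell$. Use
$$r=\big\lceil(\Lambda K)^2\ln(4n^2RK^{s+1}/\delta)\big\rceil$$
probes in each run.

By Hoeffding's inequality, one estimate is inaccurate with probability at most $2\exp(-2r/(\Lambda K)^2)$. There are at most $n^2RK^{s+1}$ estimates, so all are accurate except with probability $\delta/2$. The event of Proposition 3 occurs at least once in every block, except with probability $n2^{-R}\le\delta/2$. Outside these two exceptions, (5) holds in every block of positive weight. Taking $\Lambda=1$ and $K=\lceil10/\varepsilon\rceil$ in Corollary 1 gives the inequalities.

One run needs a graph search from each pivot and each probe. For each of its $K^s$ guesses, it needs $O(n(r+s)K)$ operations and fewer than $4^K$ minimum cuts. The cut data become integral after multiplication by $K^2rP_bW_b$. The size of the linear program in Step 3 depends on $n$ only through the lengths of its coefficients. As the blocks are disjoint, the total time is $K^{O(\Lambda K)}$ times an almost linear bound. □

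The choice $\varepsilon=(\log N)^{-1/2}$ keeps the running time almost linear and gives $LB\ge(1-o(1))z_{LO}$ with probability at least $1-\delta$.

In our example, every pivot is job $n$, so all deadlines equal some period $t$. Take $y_t=1$. A layout with $T_n=t$ has $\Phi=1$, and a layout with $T_n<t$ pays a penalty of at least one. In the original units we obtain $LB\ge(1-3/K)n$, whereas (D) gave about $n/2$.

## 3. Approximation

The solution $x$ of Proposition 2 is too large to write down. However, any entry of $x^0$ can be evaluated in $O(K)$ operations from the distributions of two periods. This is enough to round it.

A tournament $\to$ on the jobs of a block is *compatible* if, whenever $i\prec j$, we have $i\to j$, and $j\to k$ implies $i\to k$. Its *value* is $\sum_jp_jw_j+\sum_{j\to k}p_jw_k$.

Ambühl and Mastrolilli (2009) proved that such a tournament can be replaced by a feasible sequence without loss. We need a version that reads few pairs. We use quicksort on tournaments, as do Ailon, Charikar and Newman (2008) and Ailon and Mohri (2010).

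**Proposition 6.** *From a compatible tournament we can draw a feasible sequence whose expected cost equals the value of the tournament, using an expected $O(\log nU)$ comparisons per job.*

**Proof.** From the current set $S$, choose a job $k$ with probability $p_k/p(S)$. Put the jobs $j$ with $j\to k$ before it and the others after it, and recurse on both sides. Compatibility ensures feasibility.

The split contradicts the tournament exactly on the pairs $i,j$ with $i\to k\to j\to i$. Each such pair changes the value by $p_iw_j-p_jw_i$. Summing over the three choices of the splitting job, a directed triangle contributes $1/p(S)$ times
$$p_k(p_iw_j-p_jw_i)+p_j(p_kw_i-p_iw_k)+p_i(p_jw_k-p_kw_j)=0$$
to the expected change. Induction gives the claim about the cost.

Let $Y$ be the set of choices $k$ whose left side has processing time above $\frac78p(S)$. If $Y$ is nonempty, averaging over $Y$ with weights $p$ gives a job that, together with its right side, has processing time at least $p(Y)/2$. Hence $p(Y)\le p(S)/4$. The same argument applies with the sides exchanged.

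With probability at least $1/2$, both sides therefore have processing time at most $\frac78p(S)$. So each job takes part in an expected $O(\log nU)$ splits. □

For $f\ge2$, an *$f$-sampler* draws a feasible sequence in which, for every ordered pair of incomparable jobs, the first comes before the second with probability at least $1/f$. If the order is given as the intersection of $d\ge2$ linear orders, choosing one of them uniformly is a $d$-sampler.

Ambühl et al. (2011) obtain the ratio $2-2/f$ from such a sampler and a half-integral optimum in the pair variables. We apply their rounding idea to our implicit solution.

**Proposition 7.** *Given an $f$-sampler, we can find with probability at least $1-\delta$ a feasible sequence of cost at most $(2-2/f+\varepsilon)z^*$. This takes the time stated in Proposition 5, plus $O(\varepsilon^{-1}\log(1/\delta))$ calls to the sampler.*

**Proof.** Apply Proposition 5 with $\varepsilon/6$ and $\delta/2$, and suppose that (5) holds in every block of positive weight. Draw a sequence $\sigma$ from the sampler and an independent uniform number $\tau\in(0,\frac12)$. Within a block, let $j\to k$ if

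- $x^0_{jk}>1-\tau$, or
- $\tau\le x^0_{jk}\le1-\tau$ and $j$ comes before $k$ in $\sigma$.

This defines a tournament. If $i\prec j$, then $x^0_{ij}\ge\Pr[T_j\le T'_j]\ge\frac12$, so $i\to j$. The other condition for compatibility follows from (4) and the feasibility of $\sigma$.

Consider incomparable jobs $j,k$, and put $a=x_{jk}=x^0_{jk}$. If $a\le\frac12$, then $\Pr[j\to k]\le2a(1-1/f)$. If $a>\frac12$, then
$$\Pr[j\to k]\le(2a-1)+2(1-a)(1-1/f)\le(2-2/f)a.$$
For comparable jobs, $\Pr[j\to k]=x_{jk}$.

Apply Proposition 6 in each block and concatenate the results. By Corollary 1, the expected cost is at most $(2-2/f)(1+\varepsilon/6)LB$. By Markov's inequality, the best of $O(\varepsilon^{-1}\log(1/\delta))$ repetitions exceeds this by a factor of at most $1+\varepsilon/6$, except with probability $\delta/2$. □

An *interval order* is an order in which the sets $\{j:j\prec k\}$ are nested. Sitters (2021) gave an approximation scheme for these orders, in which the degree of the polynomial grows as $\varepsilon$ decreases. A heavier penalty yields a scheme that is almost linear for every fixed $\varepsilon$.

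**Proposition 8.** *If $\prec$ is an interval order, we can find with probability at least $1-\delta$ a number $LB\le z^*$ and a feasible sequence of cost at most $(1+\varepsilon)LB$. The running time is $(1/\varepsilon)^{O(1/\varepsilon^2)}$ times an almost linear bound.*

**Proof.** Run the algorithm in the proof of Proposition 5 with $\Lambda=K=\lceil48/\varepsilon\rceil$ and failure probability $\delta/2$. Suppose that the probes are accurate and that (5) holds.

In each block, draw periods $S_j$ independently, with $S_j$ distributed as $T_j$. Call $k$ *regular* if $K\hat\pi_k(S_k)\le1$. Let $I_t$ be the smallest initial set containing the regular jobs with $S_k\le t$. Process $I_1,I_2\setminus I_1,\dots,I_K\setminus I_{K-1}$ and then the remaining jobs, each part in index order. This sequence is feasible.

Let $Y_t=\{k:K\hat\pi_k(t)\le1\}$. It contains every regular job with $S_k\le t$, because $\hat\pi_k$ is non-increasing. By accuracy, its members satisfy $\pi_k(t)\le2/K$. If $Y_t$ is nonempty, let $k_t$ be a member with the largest set of predecessors.

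A job $j\in I_t$ with $S_j>t$ has $b_j>t$. It also precedes a member of $Y_t$, and hence precedes $k_t$. It follows that
$$p(I_t)\le p(\{j:S_j\le t\})+2/K.$$

Now condition on $S_k=t$. If $k$ is regular, then $C_k\le p(I_t)$. The conditioning raises the expectation of $p(\{j:S_j\le t\})$ above $\mathbb E\rho_t(T)$ by $p_k\Pr[T_k>t]\le\pi_k(t)\le2/K$. If $k$ is not regular, then $C_k\le1<K\hat\pi_k(t)$. In both cases,
$$\mathbb E[C_k\mid S_k=t]\le t/K+\theta+K\hat\pi_k(t)+4/K.$$

By (7), the expected cost in the block is at most $\ell+8/K$. By (3), the concatenated sequence has expected cost at most $(1+16/K)LB\le(1+\varepsilon/3)LB$. Repeating the rounding as in Proposition 7 loses at most another factor $1+\varepsilon/3$, except with probability $\delta/2$. □

## 4. Deterministic bounds

The bound of Proposition 5 may exceed $z^*$ with probability $\delta$, which is undesirable when it is used to discard nodes in an enumeration. The pivots must be representative of an optimal sequence, and we cannot check this.

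In this section we choose pivots that are representative of the order itself. We assume that $A$ contains every pair $j\prec k$, so that $N$ counts all these pairs.

We use the approximation of a matrix by a few rows and columns (Frieze, Kannan and Vempala 2004), followed by enumeration in low dimension (Frieze and Kannan 1999). The pivots are selected by a greedy form of Maurey's lemma (Pisier 1981), combined with merging and reducing (Chazelle and Matoušek 1996).

Consider a scaled block, take $\Lambda=1$, and put $\eta=1/(2K^2)$. Let $q_{jk}=0$ if $j\preceq k$, and $q_{jk}=1$ otherwise. For vectors $a,a'$ indexed by the jobs, define
$$Q(a,a')=\sum_{j,k}p_jw_kq_{jk}a_ja'_k,\qquad G_k(a)=\sum_jp_jq_{jk}a_j,\qquad H_j(a)=\sum_kw_kq_{jk}a_k.$$

**Proposition 9.** *Let $A$ be transitively closed, and let $s=16/\eta^4$. With $N(K\log 2n)^{O(1)}$ arithmetic operations we can deterministically find jobs $v_1,\dots,v_s$ and $u_1,\dots,u_s$ such that every $a\in[-1,1]^{\mathcal B}$ satisfies*
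$$\sum_kw_kG_k(a)^2\le\frac1s\sum_iG_{v_i}(a)^2+\eta^2,\qquad\sum_jp_jH_j(a)^2\le\frac1s\sum_iH_{u_i}(a)^2+\eta^2.$$

**Proof.** By symmetry, it suffices to construct the $v_i$. Let $\phi_k$ be the vector with entries $\sqrt{p_jp_{j'}}\,q_{jk}q_{j'k}$, indexed by pairs $(j,j')$. Its Euclidean norm is at most one. The number $G_k(a)^2$ is its inner product with the vector $(\sqrt{p_jp_{j'}}\,a_ja_{j'})$, whose norm is also at most one. It is therefore enough to achieve
$$\Big\|\sum_kw_k\phi_k-\frac1s\sum_i\phi_{v_i}\Big\|\le\eta^2.$$

We never form these vectors. We use only the inner products
$$\langle\phi_k,\phi_{k'}\rangle=\big(1-p(\{j:j\preceq k\text{ or }j\preceq k'\})\big)^2,$$
each obtained by merging two sorted lists of predecessors.

Any convex combination $\bar\phi$ of these vectors can be *reduced* to an average of $m$ of its constituents, with error at most $2/\sqrt m$. To see this, let $E$ be the sum of $\phi-\bar\phi$ over the vectors chosen so far. By averaging, some constituent $\phi$ has $\langle E,\phi-\bar\phi\rangle\le0$. Choosing it raises $\|E\|^2$ by at most four.

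Place the jobs of positive weight at the leaves of a binary tree of depth at most $h=\lceil\log_22n\rceil$. At each inner node, combine the two children's averages in proportion to their total weights, and reduce with $m=16h^2/\eta^4$. The error at the root is at most $2h/\sqrt m=\eta^2/2$. A last reduction to $s$ vectors adds at most $\eta^2/2$.

At each level, a job takes part in at most $2m$ inner products. These cost $O(mhN)$ operations in total. The remaining work is polynomial in $m$ per node. □

**Proposition 10.** *If $A$ is transitively closed, a deterministic algorithm computes a number $LB$ with*
$$\max\{z_D,\ z_{LO}/(1+\varepsilon)\}\le LB\le z^*$$
*in time $2^{(1/\varepsilon)^{O(1)}}N^{1+o(1)}(\log 2U)^{O(1)}$.*

**Proof.** Take $K=\lceil10/\varepsilon\rceil$. By Corollary 1, it suffices to achieve (5) in each block of positive weight.

For a mixture $\alpha$, let $\xi_t$ be the vector with entries $\Pr[T_j\le t]$, so that $\xi_0=0$. Then
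$$F(\alpha)+V(\alpha)=\sum_{j\preceq k}p_jw_k+\sum_{t=1}^KQ(\xi_t,\xi_t-\xi_{t-1}).\tag{8}$$
The *profile* $\Pi(\alpha)$ lists the $D=2sK$ numbers $G_{v_i}(\xi_t)$ and $H_{u_i}(\xi_t)$. It lies in $[0,1]^D$ and is linear in $\alpha$. We regard a single layout as a mixture. The layout $T^*$ of (6) has $V(T^*)=0$ and $F(T^*)\le z^*(\mathcal B)+1/K$.

First we show that it is enough to come close to the profile of $T^*$. Suppose that $\|\Pi(\alpha)-\Pi(T^*)\|\le\eta$. Let $\xi_t^*$ be the vectors belonging to $T^*$, and put $e_t=\xi_t-\xi_t^*$. Proposition 9 and the Cauchy–Schwarz inequality give
$$|Q(e_t,a)|\le2\eta,\qquad|Q(a,e_t)|\le2\eta\qquad\text{for all }a\in[-1,1]^{\mathcal B}.$$
The $t$-th terms of (8) for $\alpha$ and for $T^*$ differ by
$$Q(e_t,\xi_t-\xi_{t-1})+Q(\xi^*_t,e_t)-Q(\xi^*_t,e_{t-1})\le6\eta.$$
Since $6K\eta=3/K$, we obtain
$$F(\alpha)+V(\alpha)\le z^*(\mathcal B)+4/K.\tag{9}$$

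Next we construct a list that contains such a mixture. Enumerate all $g\in[0,1]^D$ whose entries are multiples of $\eta/(4D)$. For each, dualize the equations $\Pi(T)=g$ and perform $M=16D/\eta^2$ subgradient steps, starting from $y^0=0$. In step $m$, use a minimum cut to find a layout $T^m$ minimizing $\langle y^{m-1},\Pi(T)\rangle$, and put
$$y^m=y^{m-1}+\Pi(T^m)-g.$$
Let $\alpha_g$ be the uniform mixture of $T^1,\dots,T^M$.

Some $g$ lies within distance $\eta/4$ of $\Pi(T^*)$. For this $g$, comparison with $T^*$ gives $\langle y^{m-1},\Pi(T^m)-g\rangle\le\|y^{m-1}\|\eta/4$. Hence
$$\|y^m\|^2\le(\|y^{m-1}\|+\eta/4)^2+4D,$$
and induction yields $\|y^m\|\le m\eta/4+2\sqrt{mD}$. Therefore
$$\|\Pi(\alpha_g)-g\|=\|y^M\|/M\le3\eta/4,$$
so $\alpha_g$ satisfies (9).

Since all comparable pairs are listed, (8) can be evaluated exactly in $O(NK)$ operations. Choose the mixture $\alpha_g$ for which it is least, and let $\ell$ be that value minus $4/K$. Then (5) holds.

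There are $2^{K^{O(1)}}$ vectors $g$, and each needs $K^{O(1)}$ minimum cuts. After clearing denominators, the cut data have $O(\log(nUK))$ bits. This gives the running time. □

## 5. Conclusions

For fixed $\varepsilon$, a bound within a factor $1+\varepsilon$ of the strength of Potts' relaxation does not require its pair variables. After the dual decomposition, a bounded number of minimum cuts per run on each block is enough, and the layouts they produce can also be rounded. The results are asymptotic. The constants are too large for the algorithms to be practical as stated, and we do not claim a ratio below two for general orders.

Two questions remain. The first is whether the dependence on $1/\varepsilon$ can be made polynomial. The second is whether Proposition 10 extends to graphs that are not transitively closed. Its proof uses the closure only to select the pivots and to evaluate (8).
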